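# Linear Scaling of Infeasible Optimization with Orthogonal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Retraction-free methods on the Stiefel manifold $\mathrm{St}(d,r)$ are motivated by the $\mathcal O(dr^2)$ cost of a retraction, yet their own iterations have the same order of cost. We show that infeasibility changes this order when the objective couples only nearby variables. Under a local Riemannian PŁ condition, the landing algorithm started from a banded matrix near a minimizer converges linearly and remains exponentially localized. The basin, the rate and the localization length do not depend on the matrix size. The minimizers need not be isolated, and a localized minimizer is not assumed to exist. A truncated landing algorithm therefore reaches accuracy $\varepsilon$ in $\mathcal O(d\,\mathrm{polylog}(1/\varepsilon))$ operations. We also show that exact feasibility can rule out such localization. For an explicit sparse, well-conditioned Procrustes problem, any band containing an orthogonal matrix within unit spectral distance of the solution has $\Omega(d^2)$ positions.

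## I. Introduction

Principal component analysis (PCA), Procrustes problems and electronic structure calculations all lead to

$$
\min_{x\in\mathbb R^{d\times r}} f(x)\quad\text{s.t.}\quad x\in \mathrm{St}(d,r)\triangleq\{x: x^\top x=I_r\}. \tag{1}
$$

A feasible method returns to the manifold after each step by a retraction, at a cost of order $dr^2$. The landing algorithm [2], [3] omits the retraction. Sun, Chen, Garcia and Shahrampour [1] proved that it still converges linearly under a local Polyak–Łojasiewicz (PŁ) condition. However, a landing iteration multiplies dense matrices, so it also costs order $dr^2$. When $r$ is proportional to $d$, both approaches are cubic. Can giving up feasibility improve the order of the cost?

We answer this question for objectives of finite range, such as PCA with a banded covariance and discretized Kohn–Sham energies with short-range interactions. The natural plan is to keep the iterates banded, and it meets three difficulties. Each landing step can triple the bandwidth. The PŁ condition supplies no restoring force along the solution set, which for a rotation-invariant objective consists mostly of dense matrices. Finally, the PŁ inequality compares two global sums and gives no direct control of a particular region of the matrix.

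The paper proceeds as follows.

1. In Section II, we describe the spatial structure and the truncated landing algorithm.
2. In Section III, we turn the PŁ inequality into an error bound in an exponentially weighted maximum norm. The iterates then satisfy
$$|[x_k-x_\infty]_{ai}|\le \exp\Big(-\frac{k}{200\kappa}-\theta|a-i|\Big),$$
where $\kappa$ is the condition number and $\theta$ is independent of $d$ and $r$. This yields a total cost linear in $d$ (Theorem III.11).
3. In Section IV, we give a problem on which landing needs bandwidth $\mathcal O(\log(1/\varepsilon))$, whereas every feasible point of small bandwidth is almost as far from the solution as an orthogonal matrix can be (Theorem IV.2).

### A. Related Literature

*1) Retraction-Free Methods:* Since [1], Su and Huang [4] have matched the local rate of Riemannian steepest descent with one Newton–Schulz step per iteration. Xiong, Gao and Absil [5] have obtained quadratic convergence with second-order information. Goyens, Mataigne and Absil [6] use sketching to make iterations cheaper. To our knowledge, no existing analysis of the landing algorithm controls the sparsity of its iterates.

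*2) Locality and Linear Scaling:* Minimizing over truncated orbitals without orthogonalization is an old idea in computational physics [7], [8], motivated by what Kohn called nearsightedness [9]. The rigorous theory mainly treats spectral projectors of gapped matrices [10] and self-consistent models built from them [11]. Lu and Stubbs [12] pass from algebraically to exponentially localized eigenspace bases. In nonlinear programming, exponential decay of sensitivity is known for sparse constraints and nondegenerate solutions [13]. Here every pair of columns is constrained, the solutions need not be isolated, and the objective need not be a function of a projector. Our weighted norms are those of Jaffard [14], and the use of polynomials to transfer Hilbert-space estimates goes back to Demko, Moss and Smith [15].

*3) Obstructions to Strict Locality:* Physicists know that certain topological classes have no representative of finite range [16]–[18]. Section IV builds on this fact, on the twisting argument of [17], and on the Wilson–Dirac matrix behind the overlap operator [19]. The use of the transcendence of $\pi$ is, as far as we recall, folklore in that subject. Our contribution there is a quantitative optimality gap for all banded feasible points of a real instance of (1).

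## II. Problem Formulation

### A. Notations

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\mathrm{sym}$ and $\mathrm{skew}$ for the symmetric and skew parts. For a linear map $\mathcal A$ on matrices, $\|\mathcal A\|$ is the operator norm induced by $\|\cdot\|_F$.

Each row index $a$ and each column index $i$ is assigned a site of $\mathbb Z^\nu$ or of a discrete torus $(\mathbb Z/N)^\nu$. A site carries at most $b$ rows and $b$ columns. The maximum-norm distance between sites is $|a-i|$. A matrix has *bandwidth* $R$ if its entries vanish for $|a-i|>R$, and $\mathcal T_R$ sets those entries to zero. The letters $C$ and $c$ denote positive constants depending only on $\nu$ and $b$.

For $t\ge0$, define
$$
\|\xi\|_{[t]}\triangleq\max_{a,i}\,w_t(|a-i|)\,|\xi_{ai}|,\qquad w_t(s)\triangleq(1+s)^{\nu+1}e^{ts}.
$$
We use the same symbol for matrices of other shapes and for induced operator norms. We have
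$$
\|\xi\|_2\le C\|\xi\|_{[t]},\qquad \|\xi\zeta\|_{[t]}\le C\|\xi\|_{[t]}\|\zeta\|_{[t]}. \tag{2}
$$
The first bound is the Schur test, since $\sum_j(1+|a-j|)^{-\nu-1}\le C$. For the second, use the same sum, the triangle inequality, and the fact that one of $|a-j|$ and $|j-i|$ is at least $|a-i|/2$.

### B. Riemannian Optimization

At $x\in\mathrm{St}(d,r)$, the tangent space is $\{\xi:\mathrm{sym}(x^\top\xi)=0\}$, and the normal component of a matrix $\xi$ is $x\,\mathrm{sym}(x^\top\xi)$. For any $x\in\mathbb R^{d\times r}$, let
$$
\psi(x)\triangleq\mathrm{skew}(\nabla f(x)x^\top),\qquad \mathrm{grad} f(x)\triangleq\psi(x)x .
$$
On the manifold, $\mathrm{grad} f$ is the gradient for the metric $\langle\xi,\zeta\rangle_x=2\langle\xi,\zeta\rangle-\langle x^\top\xi,x^\top\zeta\rangle$. The norm of this metric lies between $\|\cdot\|_F$ and $\sqrt2\|\cdot\|_F$. For feasible $x$, we have $(I-xx^\top)\psi(x)(I-xx^\top)=0$, so
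$$
\psi(x)=gx^\top-xg^\top-xx^\top gx^\top,\qquad g=\mathrm{grad} f(x). \tag{3}
$$

### C. Retraction-Free Algorithm

The landing field [2] is
$$
\Lambda(x)\triangleq\mathrm{grad} f(x)+\lambda x\Delta(x),\qquad \Delta(x)\triangleq x^\top x-I_r,
$$
and the landing iterates are $x_{k+1}=x_k-\alpha\Lambda(x_k)$. Since $x^\top\mathrm{grad} f(x)$ is skew for every $x$,
$$
\mathrm{sym}(x^\top\Lambda(x))=\lambda(I_r+\Delta(x))\Delta(x). \tag{4}
$$
Algorithm 1 adds a truncation to each step.

> **Algorithm 1: Truncated Landing Algorithm**
>
> **Input:** a banded matrix $\tilde x_0=x_0$, parameters $\alpha,\lambda>0$, a radius $R$ and a horizon $K$.
>
> **for** $k=0,\dots,K-1$: $\quad\tilde x_{k+1}=\mathcal T_R\big(\tilde x_k-\alpha\Lambda(\tilde x_k)\big)$.

## III. Theoretical Analysis

We first state the assumptions. We then transfer estimates from the Frobenius norm to the weighted norms, and use them to prove localization and linear scaling.

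### A. Technical Assumptions

Let $\mathcal N(a)$ be the set of rows within distance one of row $a$.

**Assumption III.1 (Finite Range).** For all $x$:

1. Row $a$ of $\nabla f(x)$ depends only on the rows of $x$ in $\mathcal N(a)$.
2. If $|a-i|>1$ and column $i$ of $x$ vanishes on $\mathcal N(a)$, then $[\nabla f(x)]_{ai}=0$.

A larger fixed range reduces to this case by merging sites. The second condition says that the objective does not create entries far from the existing support.

**Assumption III.2 (Smoothness).** The function $f$ is $C^2$. Whenever $\|x\|_2,\|y\|_2\le2$,
$$
\|\nabla f(x)\|_2\le L,\qquad \|\nabla f(x)-\nabla f(y)\|_2\le L\|x-y\|_2,
$$
$$
\|\nabla^2 f(x)\|\le L,\qquad \|\nabla^2 f(x)-\nabla^2 f(y)\|\le L\|x-y\|_2 .
$$

Both assumptions hold, with $L$ independent of the size, for fixed linear combinations of
$$
\langle A,x\rangle,\qquad \langle Mx,xD\rangle,\qquad \sum_a\varphi\big([xx^\top]_{aa}\big),\qquad \sum_{a,i}x_{ai}^4 . \tag{5}
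$$
Here $A$ and $M$ have bandwidth one, $D$ is diagonal, all three have bounded spectral norm, and $\varphi\in C^3$. For the last term, use the submultiplicativity of the spectral norm under entrywise products.

**Assumption III.3 (Local Riemannian PŁ Condition).** There are $x^*\in\mathrm{St}(d,r)$, $\mu\in(0,L]$ and $\delta\in(0,1]$ such that, with $f^*=f(x^*)$,
$$
0\le f(x)-f^*\le\frac1{2\mu}\|\mathrm{grad} f(x)\|_F^2 \tag{6}
$$
for all $x\in\mathrm{St}(d,r)$ with $\|x-x^*\|_2\le\delta$.

This is the inequality of [1], imposed on a spectral ball instead of a Frobenius neighborhood. Proposition III.4 shows that the change costs only a constant in the usual situations.

Throughout, $\kappa\triangleq L/\mu$, $\lambda=L$ and $\alpha=1/(50L)$. Dividing $f$ by $L$ does not change the iterates, so **the proofs in this section take $L=1$**. For $\|x\|_2,\|y\|_2\le2$, the product rule gives
$$
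\|D\Lambda(x)\|\le21,\qquad
\|D\Lambda(x)-D\Lambda(y)\|+\|\Lambda(x)-\Lambda(y)\|_2\le C\|x-y\|_2 . \tag{7}
$$
Differentiating (4) at $x^*$ shows that, in tangent and normal components,
$$
\mathcal J_*\triangleq D\Lambda(x^*)=\begin{pmatrix}\mathcal H&\mathcal K\\0&2I\end{pmatrix}. \tag{8}
$$
The block $\mathcal H$ is the Riemannian Hessian, which is self-adjoint for $\langle\cdot,\cdot\rangle_{x^*}$. Expanding (6) along its eigenvectors shows that its eigenvalues lie in $\{0\}\cup[\mu,21]$.

**Proposition III.4.** *Let Assumption III.2 hold. Let $\mathcal G$ be $\{I_r\}$ or a block-diagonal group $O(r_1)\times\dots\times O(r_m)$, and suppose $f(xQ)=f(x)$ for $Q\in\mathcal G$. Suppose that (6) holds on some neighborhood of $x^*$, however small, and that the minimizers in that neighborhood lie in $x^*\mathcal G$. Then Assumption III.3 holds with constant $\mu/4$ and radius $\delta=c/\kappa$.*

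*Proof.* For a $C^2$ function satisfying the PŁ inequality near a local minimizer, the nearby minimizers form a submanifold whose tangent space is the kernel of the Hessian [20]. Thus $\ker\mathcal H$ is the tangent space of $x^*\mathcal G$.

Let $x$ be feasible with $\|x-x^*\|_2\le\delta$. Choose the blocks of $Q$ as the transposed polar factors of the diagonal blocks of $x^{*\top}x$, or take $Q=I_r$ if $\mathcal G$ is trivial. Then $\|Q-I_r\|_2\le2\delta$. Replacing $x$ by $xQ$ does not affect (6). After this replacement, $\xi=x-x^*$ is Frobenius-orthogonal to $\ker\mathcal H$, and $\|\xi\|_2\le3\delta$.

Let $\zeta$ be the tangent component of $\xi$. Feasibility gives $\mathrm{sym}(x^{*\top}\xi)=-\xi^\top\xi/2$, so $\|\xi-\zeta\|_F\le C\delta\|\xi\|_F$. Also, $\nabla f(x^*)=x^*S$ with $S$ symmetric, so $\langle\nabla f(x^*),\xi\rangle=-\langle S,\xi^\top\xi\rangle/2$. Taylor's formula and (7) give
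$$
\big|f(x)-f^*-\tfrac12\langle\zeta,\mathcal H\zeta\rangle_{x^*}\big|\le C\delta\|\zeta\|_F^2,\qquad
\|\mathrm{grad} f(x)-\mathcal H\zeta\|_F\le C\delta\|\zeta\|_F .
$$
Since $\mu\|\zeta\|_F^2\le\langle\zeta,\mathcal H\zeta\rangle_{x^*}\le2\|\mathcal H\zeta\|_F^2/\mu$, the claim follows for $\delta=c\mu$. ∎

### B. Weighted Estimates

Let $x_0$ have bandwidth $R_0\ge1$. For a constant $p=p(\nu,b)\ge2$ fixed below, set
$$
Z\triangleq\frac{100p\kappa R_0}{\delta},\quad \eta\triangleq Z^{-p},\quad n\triangleq\lceil50\kappa p\ln Z\rceil,\quad \theta\triangleq\frac1{nR_0}.
$$
None of these depends on $d$ or $r$. Note that $n\le Z^2$ and $(1-\alpha\mu)^n\le\eta$. The condition on the initial point is
$$
\|x_0-x^*\|_2\le\eta^2 . \tag{9}
$$
For the rest of this section, Assumptions III.1–III.3 and (9) are in force.

We write $X\lesssim Y$ if $X\le Z^CY$ with $C$ **independent of $p$**. Only finitely many such exponents occur. We fix $p$ so large that $Z^C\sqrt\eta\le\delta/100$ for all of them.

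A linear map $\mathcal A$ on $\mathbb R^{d\times r}$ has *range* $\rho$ if $[\mathcal A\xi]_{ai}$ depends only on entries $\xi_{a'i'}$ with
$$
\max\{|a-a'|,|i-i'|\}\le\rho\quad\text{or}\quad\max\{|a-i'|,|i-a'|\}\le\rho .
$$
The second alternative allows for terms such as $x_0\xi^\top x_0$. Ranges add under composition.

**Lemma III.5 (Norm Transfer).** *If $\mathcal A$ has range $\rho\le CnR_0$ and $0\le t\le\theta$, then $\|\mathcal A\|_{[t]}\lesssim\|\mathcal A\|$.*

*Proof.* The entry $[\mathcal A\xi]_{ai}$ involves at most $2b^2(2\rho+1)^{2\nu}$ entries of $\xi$. Each of them has $|a'-i'|\ge|a-i|-2\rho$, and so has modulus at most $w_t(2\rho)\|\xi\|_{[t]}/w_t(|a-i|)$. Apply the Cauchy–Schwarz inequality, and use $t\rho\le C$ and $\rho\lesssim1$. ∎

**Lemma III.6 (Weighted Smoothness).** *The map $\mathcal J_0\triangleq D\Lambda(x_0)$ has range $CR_0$. If $0\le t\le\theta$ and $\|x-x_0\|_{[t]}\le\eta$, then $\|D\Lambda(x)-\mathcal J_0\|_{[t]}\lesssim\eta$. In particular, $\|D\Lambda(x)\|_{[t]}\lesssim1$.*

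*Proof.* Write $G=\nabla f$. Assumption III.1 implies the following.

(∗) If $|a-i|>1$ and column $i$ of $x$ vanishes on $\mathcal N(a)$, then $DG_{ai}(x)[\xi]=0$ for every $\xi$ whose $i$th column is zero.

At $x_0$, this applies whenever $|a-i|>R_0+1$. By symmetry of the Hessian, $\nabla^2f(x_0)$ therefore couples $(a,i)$ to $(a',i')$ only if $|a-a'|\le1$ and either $i=i'$ or $|a-i|,|a'-i'|\le R_0+1$. So it has range $2R_0+3$. The matrix $G(x_0)$ has bandwidth $R_0+1$. The first claim follows by differentiating
$$
\Lambda(x)=\tfrac12\big(G(x)x^\top x-xG(x)^\top x\big)+x(x^\top x-I_r). \tag{10}
$$

Next, let $\|\xi\|_{[t]}=1$, fix $(a,i)$, and put $\ell=DG_{ai}(x)-DG_{ai}(x_0)$. We show that $|\ell[\xi]|\lesssim\eta/w_t(|a-i|)$. Only the rows $\mathcal N(a)$ of $\xi$ matter. Split them as $\xi'+\xi''$, where $\xi'$ is the part in column $i$. Then
$$\|\xi'\|_F\le C/w_t(|a-i|),\qquad\|\xi''\|_F\le C.$$
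By Assumption III.2 and (2), $\ell$ has norm at most $C\eta$. This bounds $\ell[\xi']$ as required. It also bounds $\ell[\xi'']$ when $|a-i|\le R_0+1$, because the weight is then $\lesssim1$.

Suppose $|a-i|>R_0+1$. Let $\bar x$ be $x$ with the rows outside $\mathcal N(a)$ set to zero, and let $\hat x$ be $\bar x$ with column $i$ set to zero. Neither operation increases the spectral norm. Applying (∗) at $x_0$ and at $\hat x$ gives
$$
|\ell[\xi'']|=\big|(DG_{ai}(\bar x)-DG_{ai}(\hat x))[\xi'']\big|\le C\|\bar x-\hat x\|_2\le C\eta/w_t(|a-i|).
$$
The last step holds because the nonzero entries of $\bar x-\hat x$ are entries of $x-x_0$.

Hence $\|\nabla^2f(x)-\nabla^2f(x_0)\|_{[t]}\lesssim\eta$. Lemma III.5 gives $\|\nabla^2f(x_0)\|_{[t]}\lesssim1$, so integration gives $\|G(x)-G(x_0)\|_{[t]}\lesssim\eta$. The banded matrices $x_0$ and $G(x_0)$ have weighted norm $\lesssim1$. The product rule in (10), together with (2), completes the proof. ∎

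We will use an elementary perturbation bound twice. In any operator norm, suppose $\|\mathcal M^j\|\le B$ for $j\le2n$, $\|\mathcal E_l\|\le\epsilon$, and $4nB\epsilon\le1$. Then
$$
\|(\mathcal M+\mathcal E_{j-1})\cdots(\mathcal M+\mathcal E_0)-\mathcal M^j\|\le4nB^2\epsilon\le B\qquad(j\le2n). \tag{11}
$$
This follows by induction from the variation-of-constants formula.

The next lemma constructs a localized substitute for the projection onto the tangent space of the solution set.

**Lemma III.7 (Localized Splitting).** *Let $\mathcal M_0=I-\alpha\mathcal J_0$ and $\mathcal P=\mathcal M_0^n$. Then $\|\mathcal M_0^j\|_{[\theta]}\lesssim1$ for $j\le2n$. Moreover, there is a projector $\Pi$ commuting with $\mathcal J_0$ such that*
$$\|\Pi-\mathcal P\|_{[\theta]}\lesssim\eta,\qquad\|\mathcal J_*\Pi\|\lesssim\eta .$$

*Proof.* Let $\mathcal M_*=I-\alpha\mathcal J_*$. By (8), $\mathcal M_*^j$ has diagonal blocks $(I-\alpha\mathcal H)^j$ and $(1-2\alpha)^jI$. Its upper block is
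$$-\alpha\sum_{l<j}(1-2\alpha)^{j-1-l}(I-\alpha\mathcal H)^l\mathcal K .$$
The location of the spectrum of $\mathcal H$ gives
$$
\|\mathcal M_*^j\|\le C,\qquad\|\mathcal J_*\mathcal M_*^j\|\le C(j+1)(1-\alpha\mu)^j .
$$
Thus $\mathcal J_*\mathcal M_*^n$ and $\mathcal M_*^n-\mathcal M_*^{2n}=\alpha\sum_{j=n}^{2n-1}\mathcal J_*\mathcal M_*^j$ both have norm $\lesssim\eta$. By (7), (9) and (11), $\|\mathcal M_0^j-\mathcal M_*^j\|\lesssim\eta^2$ for $j\le 2n$. Consequently,
$$
\|\mathcal M_0^j\|\le C,\qquad\|\mathcal P^2-\mathcal P\|\lesssim\eta,\qquad\|\mathcal J_*\mathcal P\|\lesssim\eta .
$$
The first two maps have range $CnR_0$. By Lemma III.5, their weighted norms are $\lesssim1$ and $\lesssim\eta$, respectively. Define
$$
\Pi=\tfrac12I+(\mathcal P-\tfrac12I)\big(I+4(\mathcal P^2-\mathcal P)\big)^{-1/2}
$$
by the binomial series, which converges in both norms. Since $(2\mathcal P-I)^2=I+4(\mathcal P^2-\mathcal P)$, we have $\Pi^2=\Pi$. The series also shows that $\Pi$ commutes with $\mathcal J_0$, and that $\Pi-\mathcal P$ is $\lesssim\eta$ in both norms. ∎

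### C. Localized Convergence of the Landing Algorithm

The next lemma shows that a nonzero landing field cannot point almost along the solution set. It compares relative sizes only, so it applies even when $\|\Lambda(y)\|_F$ is of order $\sqrt r$.

**Lemma III.8 (Transversality).** *If $\|y-x^*\|_2\le\sqrt\eta$ and $\|\mathcal J_*\Lambda(y)\|_F\le\sqrt\eta\,\|\Lambda(y)\|_F$, then $\Lambda(y)=0$.*

*Proof.* Put $v=\Lambda(y)$. By (8), the normal component of $\mathcal J_*v$ is twice that of $v$. Hence $\|\mathrm{sym}(y^\top v)\|_F\le2\sqrt\eta\|v\|_F$, and (4) gives $\|\Delta(y)\|_F\le C\sqrt\eta\|v\|_F$.

Let $u=y(y^\top y)^{-1/2}$. Its distance from $y$ is at most the norm of $\Delta(y)$, in both the spectral and Frobenius norms. By (7), the matrix $g=\Lambda(u)=\mathrm{grad} f(u)$ satisfies
$$
\|v\|_F\le2\|g\|_F,\qquad\|\mathcal J_*g\|_F\lesssim\sqrt\eta\|g\|_F,\qquad\|g\|_2\lesssim\sqrt\eta .
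$$
Let $\psi_0=\psi(u)$. By (3), $\|\psi_0\|_2\le3\|g\|_2$ and $\|g\|_F\le\|\psi_0\|_F\le3\|g\|_F$.

Consider the feasible curve $u(s)=e^{-s\psi_0}u$ for $0\le s\le2\kappa$. It satisfies $\|u(s)-x^*\|_2\lesssim\sqrt\eta$, so (6) holds along it. Also,
$$\|\dot u(s)+g\|_F=\|\psi_0(u(s)-u)\|_F\lesssim\sqrt\eta\|g\|_F.$$
By (7) and the bound on $\mathcal J_*g$, the derivative of $\Lambda(u(s))$ has Frobenius norm $\lesssim\sqrt\eta\|g\|_F$. Integrating and using (3), we obtain $\|\psi(u(s))-\psi_0\|_F\lesssim\sqrt\eta\|g\|_F$. Therefore
$$
\frac{d}{ds}f(u(s))=-\langle\psi(u(s)),\psi_0\rangle\le-\tfrac12\|g\|_F^2 .
$$
Applying (6) at both ends of the curve gives
$$0\le f(u(2\kappa))-f^*\le(\kappa/2-\kappa)\|g\|_F^2.$$
Thus $g=0$, and hence $v=0$. ∎

**Lemma III.9 (Weighted Error Bound).** *Suppose $\|x-x_0\|_{[\theta]}\le\eta/4$ and $\|\Lambda(x)\|_{[\theta]}\le\eta^{3/2}$. Then there is $y$ with*
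$$\Lambda(y)=0,\qquad\Pi(x-y)=0,\qquad\|x-y\|_{[\theta]}\lesssim\|\Lambda(x)\|_{[\theta]} .$$

*Proof.* We use a Lyapunov–Schmidt reduction. Let $\Pi'=I-\Pi$ and $\mathcal B=\alpha\sum_{j<n}\mathcal M_0^j$, so that $\mathcal B\mathcal J_0=I-\mathcal P$. All these maps commute. Lemma III.7 gives
$$
\|\Pi'\mathcal B\|_{[\theta]}\lesssim1,\qquad\|\mathcal P\Pi'\|_{[\theta]}=\|(\mathcal P-\Pi)\Pi'\|_{[\theta]}\lesssim\eta . \tag{12}
$$
On the ball $\{h\in\ker\Pi:\|h\|_{[\theta]}\le\eta/2\}$, define $\Psi(h)=h-\Pi'\mathcal B\Lambda(x+h)$. Its derivative on $\ker\Pi$ is
$$\mathcal P\Pi'-\Pi'\mathcal B\big(D\Lambda(x+h)-\mathcal J_0\big).$$
By Lemma III.6 and (12), this has weighted norm at most $1/2$. Also, $\|\Psi(0)\|_{[\theta]}\lesssim\|\Lambda(x)\|_{[\theta]}$, so $\|\Psi(0)\|_{[\theta]}\le\eta/4$. Hence $\Psi$ has a fixed point $h$ with $\|h\|_{[\theta]}\le2\|\Psi(0)\|_{[\theta]}$. Set $y=x+h$.

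Multiplying $\Pi'\mathcal B\Lambda(y)=0$ by $\mathcal J_0$ gives $\Pi'\Lambda(y)=(\mathcal P\Pi')\Pi'\Lambda(y)$. By (12), $\Pi'\Lambda(y)=0$. Consequently,
$$\|\mathcal J_*\Lambda(y)\|_F=\|\mathcal J_*\Pi\Lambda(y)\|_F\lesssim\eta\|\Lambda(y)\|_F.$$
Since $\|y-x^*\|_2\le C\eta$, Lemma III.8 gives $\Lambda(y)=0$. ∎

We can now control the landing algorithm in time and space together.

**Theorem III.10 (Localized Linear Convergence).** *Let Assumptions III.1–III.3 hold, with $\lambda=L$ and $\alpha=1/(50L)$. Let $x_0$ have bandwidth $R_0$ and satisfy (9). Then the landing iterates converge to a local minimizer $x_\infty\in\mathrm{St}(d,r)$ with $f(x_\infty)=f^*$. For all $k\ge0$,*
$$
\|x_k-x_0\|_{[\theta]}\le\frac\eta4,\qquad\|x_k-x_\infty\|_{[\theta]}\le\eta\,e^{-k/(200\kappa)} . \tag{13}
$$

*Proof.* The matrix $\Lambda(x_0)$ has bandwidth $3R_0+1$. By (7) and (9), its entries are at most $C\eta^2$, so $\|\Lambda(x_0)\|_{[\theta]}\lesssim\eta^2$. We prove by induction on $l$ that
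$$
\|x_{ln}-x_0\|_{[\theta]}\le\eta/4,\qquad\|\Lambda(x_{ln})\|_{[\theta]}\le\eta^{l/2}\|\Lambda(x_0)\|_{[\theta]} . \tag{14}
$$
Apply Lemma III.9 to $x_{ln}$, obtaining a zero $y$ of $\Lambda$. Put $e_j=x_{ln+j}-y$. Then $e_{j+1}=(\mathcal M_0+\mathcal E_j)e_j$, where
$$
\mathcal E_j=-\alpha\int_0^1\big(D\Lambda(y+se_j)-\mathcal J_0\big)\,ds .
$$
While the iterates lie within weighted distance $\eta$ of $x_0$, Lemma III.6 gives $\|\mathcal E_j\|_{[\theta]}\lesssim\eta$. By (11),
$$\|e_j\|_{[\theta]}\lesssim\|e_0\|_{[\theta]}\lesssim\eta^{2+l/2}.$$
So, by induction on $j$, they remain in that ball for all $j\le n$.

Since $e_0=\Pi'e_0$, (11) and (12) give $\|e_n\|_{[\theta]}\lesssim\eta\|e_0\|_{[\theta]}$. It follows that
$$\|\Lambda(x_{(l+1)n})\|_{[\theta]}\lesssim\eta\|\Lambda(x_{ln})\|_{[\theta]},$$
which proves the second part of (14) for $l+1$. Every displacement within block $l$ is $\lesssim\eta^{2+l/2}$. These bounds sum to less than $\eta/4$, which proves the first parts of (14) and (13).

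The same sum shows that the iterates converge, with
$$
\|x_k-x_\infty\|_{[\theta]}\lesssim\eta^{2+\lfloor k/n\rfloor/2}\le\eta^{3/2}\eta^{k/(2n)} .
$$
As $n\le100\kappa p\ln Z$, this gives (13). Finally, $\Lambda(x_\infty)=0$ and $\|x_\infty-x^*\|_2<\delta/2$. By (4), the limit is feasible. By (6), it is a local minimizer with value $f^*$. ∎

Condition (9) allows an error of fixed size in every column, and hence a Frobenius distance of order $\sqrt r$. The minimizer $x^*$ need not be localized, and the limit $x_\infty$ generally differs from it.

**Theorem III.11 (Linear Scaling).** *Under the hypotheses of Theorem III.10, let $0<\varepsilon\le1/2$, and run Algorithm 1 with*
$$
K=\lceil200\kappa\ln(1/\varepsilon)\rceil,\qquad
R=\Big\lceil\frac{2pK\ln Z}{\theta}\Big\rceil=\mathcal O\big(\kappa^2R_0\ln^2\!Z\,\ln(1/\varepsilon)\big).
$$
*Then $\|\tilde x_K-x_\infty\|_2\le\varepsilon$. The algorithm uses $K$ gradients at matrices of bandwidth $R$, and $\mathcal O(dKR^{2\nu})$ other arithmetic operations. For fixed $\kappa$, $\delta$ and $R_0$, this count is*
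$$\mathcal O\big(d\log^{2\nu+1}(1/\varepsilon)\big).$$

*Proof.* We have $R\ge R_0$ and $e^{-\theta R}\le\eta^{2K}$. Hence (13) gives
$$\|x_k-\mathcal T_Rx_k\|_{[0]}\le\eta^{2K+1}/4.$$
Truncation does not increase $\|\cdot\|_{[0]}$. By Lemma III.6 with $t=0$, the landing map has Lipschitz constant at most $1/(2\eta)$ on the $\|\cdot\|_{[0]}$-ball of radius $\eta$ about $x_0$. While $\tilde x_k$ lies in this ball, the errors $\epsilon_k=\|\tilde x_k-x_k\|_{[0]}$ satisfy
$$
\epsilon_{k+1}\le\frac{\epsilon_k}{2\eta}+\frac{\eta^{2K+1}}4,\qquad\epsilon_0=0 .
$$
By induction, $\epsilon_k\le\eta^{2K+1-k}/4\le\eta\varepsilon/4$ for $k\le K$, so $\tilde x_k$ stays in the ball. Now (2) and (13) give $\|\tilde x_K-x_\infty\|_2\le C\eta\varepsilon\le\varepsilon$.

By Assumption III.1, each gradient has bandwidth $R+1$. Evaluating (10) takes a bounded number of products of matrices of bandwidth $\mathcal O(R)$. Each product costs $\mathcal O(dR^{2\nu})$. ∎

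For the objectives (5), a gradient costs $\mathcal O(dR^\nu)$, so the count in Theorem III.11 is the total cost. Frobenius accuracy follows by replacing $\varepsilon$ with $\varepsilon/\sqrt r$.

Admissible initial points exist whenever $x^*$ has sufficiently fast polynomial decay. This gives a nonlinear counterpart of [12], with a larger exponent.

**Corollary III.12.** *Let Assumptions III.1–III.3 hold, and suppose $|x^*_{ai}|\le B(1+|a-i|)^{-\nu-2p-1}$. Then $x_0=\mathcal T_{R_0}x^*$ satisfies (9) for some $R_0$ independent of $d$ and $r$. In particular, there is an exponentially localized minimizer with value $f^*$.*

*Proof.* The Schur test gives $\|x_0-x^*\|_2\le CBR_0^{-2p-1}$. This is at most $\eta^2$ once $R_0\ge CB(100p\kappa/\delta)^{2p}$. Apply Theorem III.10. ∎

## IV. A Problem on Which Locality Requires Infeasibility

One might hope to obtain Theorem III.11 for a feasible method by designing a retraction with banded output. This section shows that no such design works in general.

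### A. A Sparse Procrustes Problem

Let $\sigma_x=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, $\sigma_z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$ and $J=\sigma_x\sigma_z$. Define $\Gamma_1,\dots,\Gamma_5$ to be
$$
\sigma_x\otimes I_4,\quad\sigma_z\otimes I_4,\quad J\otimes J\otimes I_2,\quad J\otimes\sigma_x\otimes J,\quad J\otimes\sigma_z\otimes J .
$$
These are real symmetric, pairwise anticommuting involutions, and their product is $I_8$.

Place eight rows and eight columns at each site of $(\mathbb Z/N)^5$, so that $d=r=8N^5$. Let $T_j$ be the cyclic shift in direction $j$, and set
$$
A=4I-\frac12\sum_{j=1}^5(T_j+T_j^\top)\otimes I_8+\frac12\sum_{j=1}^5(T_j-T_j^\top)\otimes\Gamma_j,\qquad f(x)=-\langle A,x\rangle . \tag{15}
$$
The discrete Fourier transform splits $A$ into blocks $\hat A(q)$ with $q\in\frac{2\pi}N(\mathbb Z/N)^5$, where
$$
\hat A(\omega)=\Big(4-\sum_j\cos\omega_j\Big)I_8+\mathrm i\sum_j\sin\omega_j\,\Gamma_j .
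$$
Anticommutation gives $\hat A(\omega)^\dagger\hat A(\omega)=s(\omega)^2I_8$, where $\dagger$ is the conjugate transpose and
$$
s(\omega)^2=1+2\sum_{j<l}(1-\cos\omega_j)(1-\cos\omega_l)\in[1,81].
$$
Thus $A$ has bandwidth one and singular values in $[1,9]$. Its polar factor $x^*$ is the unique solution of (1).

### B. Winding Numbers

Let $\mathbb T^5=(\mathbb R/2\pi\mathbb Z)^5$. For a smooth map $g:\mathbb T^5\to GL_m(\mathbb C)$, define
$$
W(g)\triangleq\int_{\mathbb T^5}\sum_{\tau\in S_5}\mathrm{sgn}(\tau)\,\mathrm{tr}\prod_{j=1}^5\big(g^{-1}\partial_{\tau(j)}g\big)\,d\omega .
$$
We use three standard properties of this odd Chern number [21], [22]:

- $W$ is invariant under smooth homotopies.
- $W(gh)=W(g)+W(h)$.
- $W(g)/(2\pi\mathrm i)^3$ is rational.

**Lemma IV.1.** *(i) If $g$ and $g^{-1}$ are both trigonometric polynomials, then $W(g)=0$. (ii) $|W(\hat A/s)|=960\pi^3$.*

*Proof.* (i) Fix the matrix size and a bound on the degrees. The identity $gh=I$ is a system of polynomial equations, with integer coefficients, in the Fourier coefficients of $g$ and $h$. At each solution, $W(g)=(2\pi\mathrm i)^5P$, where $P$ is a fixed integer polynomial in those coefficients. Hence $\pi^2P$ is rational at every complex solution.

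Suppose $P\ne0$ at some solution. Then the system $gh=I$, $zP=1$ has a complex solution. By the Nullstellensatz, it has a solution in algebraic numbers. At that solution $P$ is a nonzero algebraic number and $\pi^2P$ is rational, which contradicts the transcendence of $\pi$.

(ii) Write $\hat A/s=V\circ v$. Here $V(v)=v_0I_8+\mathrm i\sum_jv_j\Gamma_j$ on the sphere $S^5$, and
$$v(\omega)=\Big(4-\sum_j\cos\omega_j,\ \sin\omega_1,\dots,\sin\omega_5\Big)\Big/s(\omega).$$
The point $(-1,0,\dots,0)$ has the single preimage $\omega=0$, which is regular. So $v$ has degree $\pm1$.

The form $\mathrm{tr}(V^{-1}dV)^5$ is unchanged by $V\mapsto e^{\mathrm i\phi\Gamma_j}Ve^{\mathrm i\phi\Gamma_j}$. These maps rotate the $(v_0,v_j)$ planes and generate $SO(6)$. The form is therefore a constant multiple of the volume form. Evaluation at $(1,0,\dots,0)$ shows that the constant has modulus $5!\cdot8=960$. The sphere has volume $\pi^3$. ∎

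### C. Comparison of Feasible and Infeasible Points

**Theorem IV.2.** *For Problem (15) and all sufficiently large $N$, the following hold with absolute constants.*

1. *From an explicit initial point, Algorithm 1 computes $\tilde x$ with $\|\tilde x-x^*\|_2\le\varepsilon$, using bandwidth $\mathcal O(\log(1/\varepsilon))$ and $\mathcal O(d\log^{11}(1/\varepsilon))$ operations.*
2. *Every $x\in\mathrm{St}(d,d)$ of bandwidth $R$, with $1\le R<N/4$, satisfies*
$$
\|x-x^*\|_2\ge2-\frac{CR}{N},\qquad f(x)-f^*\ge\frac{c\,d}{R^5}.
$$

*Proof.* 1) Assumptions III.1 and III.2 hold with $L=9$. The Riemannian Hessian at $x^*$ has quadratic form $\langle\xi,\xi(A^\top A)^{1/2}\rangle\ge\|\xi\|_F^2$. So (6) holds near $x^*$ with $\mu=1/2$, and Proposition III.4 gives Assumption III.3 with absolute constants.

Write $x^*=(A/9)(I-E)^{-1/2}$, where $E=I-A^\top A/81$ has norm at most $80/81$. Cutting the binomial series at degree $m$ gives a matrix $x_0$ of bandwidth $2m+1$ and error at most $81(80/81)^m$. The tolerance in (9) decreases only polynomially in $m$, so an absolute $m$ suffices. Computing $x_0$ costs $\mathcal O(d)$, and Theorem III.11 applies with $\nu=5$.

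2) We first attach a family of unitary matrices to $x$. Multiply each entry of $x$ by $e^{\mathrm i\langle\omega,z\rangle}$, where $z\in[-R,R]^5$ is the displacement from its column site to its row site. Call the result $x(\omega)$. Since $4R<N$, all terms contributing to a given entry of $x(\omega)^\dagger x(\omega)$ carry the same phase. Hence $x(\omega)$ is unitary, and Lemma IV.1(i) gives $W(x(\cdot))=0$.

Define $A(\omega)$ in the same way, with polar decomposition $U(\omega)|A(\omega)|$. Its Fourier blocks are $\hat A(q+\omega)$. Thus the derivatives of $U$ of order at most two are bounded by an absolute constant. By Lemma IV.1(ii), the unitary family $y(\omega)=U(\omega)^{-1}x(\omega)$ has
$$
|W(y)|=|W(U)|=960\pi^3N^5 . \tag{16}
$$
Bernstein's inequality gives $\|\partial_jx(\omega)\|_2\le R$ and $\|\partial_j^2x(\omega)\|_2\le R^2$. Therefore
$$
\|\partial_jy\|_2\le CR,\qquad\|\partial_j^2y\|_2\le CR^2 . \tag{17}
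$$

*Distance bound.* If $-1$ were never an eigenvalue of $y(\omega)$, then $(1-t)y+tI$ would be a homotopy through invertible matrices, contradicting (16). So $\|y(\omega)-I\|_2=2$ for some $\omega$. At the points of the grid $\frac{2\pi}N\mathbb Z^5$, the twist is conjugation by a diagonal unitary matrix, and $\|y-I\|_2=\|x-x^*\|_2$. Every $\omega$ is within $\pi/N$ of this grid in each coordinate, so (17) gives the first inequality.

*Objective bound.* Corresponding entries of $A(\omega)$ and $x(\omega)$ carry the same phase. Hence $f(x)=-\mathrm{Re}\,\mathrm{tr}(A(\omega)^\dagger x(\omega))$ for all $\omega$. Since $|A(\omega)|\succeq I$,
$$
f(x)+\mathrm{tr}|A(\omega)|=\tfrac12\mathrm{tr}\big(|A(\omega)|(y-I)^\dagger(y-I)\big)\ge\tfrac12\|y-I\|_F^2 .
$$
The sum $\mathrm{tr}|A(\omega)|=8\sum_qs(q+\omega)$ retains only the Fourier modes of $s$ in $N\mathbb Z^5$. As $s$ is smooth, this sum differs from $\mathrm{tr}|A(0)|=-f^*$ by $\mathcal O(1/N)$. Thus
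$$
\|y(\omega)-I\|_F^2\le2(f(x)-f^*)+C/N\qquad\text{for all }\omega. \tag{18}
$$

Let $y_j=\partial_jy$, and let $\|\cdot\|_{S_4}$ be the Schatten $4$-norm. Integration by parts, Hölder's inequality and (17) give
$$
\int\|y_j\|_{S_4}^4=-\int\mathrm{tr}\big((y-I)^\dagger\,\partial_j(y_jy_j^\dagger y_j)\big)\le CR^2\int\|y-I\|_F\|y_j\|_{S_4}^2 .
$$
By Cauchy–Schwarz, $\int\|y_j\|_{S_4}^4\le CR^4\int\|y-I\|_F^2$. In each term of $W(y)$, bound one derivative by (17) and the other four in $\|\cdot\|_{S_4}$. Together with (16) and (18), this gives
$$
N^5\le CR^5\int\|y-I\|_F^2\le CR^5\big(f(x)-f^*+1/N\big).
$$
Since $N/R>4$, the term $1/N$ can be absorbed for large $N$. ∎

A feasible point within spectral distance one of $x^*$ therefore has bandwidth at least $cN$, and such a band has $\Omega(d^2)$ positions. Even the weaker target $f(x)-f^*\le\varepsilon d$ needs a band with $\Omega(\min\{d,1/\varepsilon\})$ positions per row. Algorithm 1 needs $\mathcal O(\log^5(1/\varepsilon))$.

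These bounds concern the feasible set itself, so they hold for every retraction and every step-size rule. They are bounds on bandwidth. They do not exclude factored representations, or sparse patterns that connect distant sites.

## V. Conclusion

For objectives of finite range, the local PŁ condition controls the spatial decay of the landing iterates as well as their convergence. Truncation then reduces the cost from order $dr^2$ per iteration to a total that is linear in $d$. On some well-conditioned problems, no feasible point near the solution is banded, so this localization is available only to infeasible methods.

The convergence result is local, and we have not optimized the exponent $p$ that governs the basin. It remains open whether the basin can be made independent of the initial bandwidth, and whether the analysis extends to long-range interactions such as the Coulomb term.
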